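# Fully Adaptive Composition beyond Gaussian Privacy, with Applications to Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study composition in differential privacy when the privacy parameters of each query may depend on earlier answers. Exact accounting is known to fail in this setting. For subsampled mechanisms, the available stopping rules, called filters, either lose a non-vanishing amount or rest on a Gaussian approximation that can understate the privacy loss. We construct a filter that is valid for arbitrary queries and becomes exact as the queries become small, whether or not the total loss is close to Gaussian. It adds up the privacy profiles of the queries. For infinitely divisible queries, we show that this rule costs nothing and is the most permissive additive rule with that property. We then show that any query can be replaced by a Poisson number of copies of itself, at the price of one auxiliary Beta mechanism for the whole interaction. The resulting guarantee approaches that of exact non-adaptive composition, uniformly in the number and form of the queries. As an application, we obtain a closed-form filter for private stochastic gradient descent with adaptive sampling rates and noise levels.

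## 1 Introduction

Private learning algorithms are now commonly analyzed by exact accounting, which composes the entire privacy curves of the individual steps (Koskela et al., 2020; Gopi et al., 2021; Dong et al., 2022; Zhu et al., 2022). This requires the curves to be fixed in advance. One would like to choose them as the computation proceeds, for several reasons: 1) good batch sizes and noise levels depend on how training develops; 2) individual accounting charges each record according to its realized gradients; 3) a long-running system does not know its future queries. This setting is called *fully adaptive composition*, and a stopping rule that enforces a privacy budget in it is called a *filter*.

Filters originate in Rogers et al. (2016). A filter is *free* if the interaction satisfies the same guarantee that the stopping rule uses as its budget. Free filters exist for Rényi privacy (Feldman and Zrnic, 2021) and Gaussian privacy (Smith and Thakurta, 2022; Koskela et al., 2023), and Whitehouse et al. (2023) match advanced composition. On the other hand, Regehr et al. (2026) and Tran et al. (2026) show that the *natural filter*, which composes the realized curves exactly and compares the result with the budget, is not free. Under mild conditions it is free for all budgets only when the compositions of the allowed queries are totally ordered.

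This leaves out the main mechanism of private learning, the subsampled Gaussian (Abadi et al., 2016). Its privacy loss consists of frequent small fluctuations and rare large jumps. The Gaussian filter cannot register amplification by subsampling, and converting Rényi bounds into a privacy curve loses a non-vanishing amount (Zhu et al., 2022). Tran et al. (2026) propose an approximate filter based on a central limit theorem. They observe that it is optimistic at realistic sampling rates and leave this as an open challenge. Regehr et al. (2026) expect that asymptotically free filters can be constructed for private machine learning. We construct such a filter, and it is valid before any limit is taken.

Our first contribution concerns queries whose privacy loss is infinitely divisible. Such a query is described by a variance and two convex functions. We prove that adding up these objects and comparing them pointwise with a budget is a free filter, although the queries are not totally ordered. The difficulty is that the budget minus the amount spent need not be convex, so it does not describe any mechanism. Its greatest convex minorant does, and this minorant dominates every possible continuation at once. We also prove that no sound additive rule is more permissive.

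Our second contribution extends the filter to arbitrary queries. A query is generally not dominated by a Poisson number of copies of itself with mean close to one, however small the query is. We show that domination does hold once both sides are composed with a fixed Beta mechanism. This mechanism acts as a catalyst: it is returned after each step, so it is paid for only once. The outcome is an explicit guarantee for every $\varepsilon$, with no moment, symmetry or smoothness assumptions. If the queries have squared Hellinger distance at most $\tau$, the guarantee is within $O(\tau^{1/4})$ of the exact curve of every sequence that exhausts the budget.

For private stochastic gradient descent (DP-SGD), the filter reduces to two running sums in closed form. We show that it is asymptotically exact in the central limit regime. It is also asymptotically exact in a low-noise regime where the limit is not Gaussian and the variance used by Gaussian accounting diverges.

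Four lines of work are closest to ours. (1) Regehr et al. (2026) introduce residue filters and show that privacy curves admit suprema. The induction in our Theorem 1 is their residue argument. The additive rule, the residual that realizes it and the catalyst are new. Their asymptotically free filter has Gaussian budgets and is analyzed for pure queries in the average case. (2) Tran et al. (2026) treat Gaussian limits under third-moment conditions, with an additive error whose constant is not tracked. Our guarantee is explicit and covers all infinitely divisible limits. (3) Infinitely divisible experiments and Poisson approximation of products are classical (Janssen et al., 1985; Le Cam, 1986). Pandey et al. (2025) study them as limits of standard composition in privacy, and the non-Gaussian limits of Section 5 go back to Ingster (1997). Comparison of processes through their local characteristics, which underlies our Lemma 2, is also classical (Bergenthum and Rüschendorf, 2007). Our filter constrains only the total of the characteristics along each path. (4) Adding a common independent component is known to be capable of creating dominance (Jonathan and Plenio, 1999; Pomatto et al., 2020; see also Mu et al., 2021). We need one explicit catalyst that serves all queries and has a vanishing privacy cost.

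Section 2 sets up the problem. Section 3 develops the theory, and Section 4 presents the filter and its accuracy. Section 5 treats DP-SGD, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Problem Formulation and Preliminaries

We write $*$ for convolution, $D_0$ for the unit mass at $0$, and $\hat\rho(\xi)=\int e^{i\xi y}\rho(dy)$. Integrable functions are identified with the measures they define. We set
$$u(x)=e^{-|x|/2},\qquad \lambda(\xi)=\xi^2+\tfrac14,$$
so that $\hat u=1/\lambda$.

### 2.1 Pairs and privacy profiles

A *pair* $M=(P,Q)$ consists of the output laws of a mechanism on two neighboring datasets. Let $p,q$ be their densities with respect to a common measure, and let $\ell=\log(p/q)\in[-\infty,\infty]$ be the privacy loss. The *privacy profile* is
$$\delta_M(x)=\int(p-e^xq)_+,\qquad x\in\mathbb R.$$
Negative values of $x$ encode the opposite order of the datasets. We write $M\preceq N$ if $\delta_M\le\delta_N$ on $\mathbb R$. This is the order of $f$-differential privacy (Dong et al., 2022; Zhu et al., 2022). We identify pairs with equal profiles, and denote independent composition by $M\otimes N$.

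Let $\rho_M$ be the image under $\ell$ of the measure with density $\sqrt{pq}$. Its mass is $b(M)=\int\sqrt{pq}$, and $H(M)=1-b(M)$ is the squared Hellinger distance. We have $\rho_{M\otimes N}=\rho_M*\rho_N$ and
$$\int e^{y/2}\rho_M(dy)\le1,\qquad\int e^{-y/2}\rho_M(dy)\le1.\tag{1}$$
Conversely, any measure $\rho$ satisfying (1) comes from a pair. Take $P=e^{y/2}\rho$ and $Q=e^{-y/2}\rho$, and put the missing masses at $+\infty$ and $-\infty$, respectively.

Define $U_M=\rho_M*u$ and $m_M=u-U_M$. Since $U_M(x)=\int\min(e^{-x/2}p,\,e^{x/2}q)$, we have $m_M\ge0$ and
$$\delta_M(x)=1-e^{x/2}U_M(x)=1-\frac{e^{x/2}}{2\pi}\int e^{-i\xi x}\,\frac{\hat\rho_M(\xi)}{\lambda(\xi)}\,d\xi.\tag{2}$$
Thus $M\preceq N$ is equivalent to $U_M\ge U_N$, and to $m_M\le m_N$. The identity $U_{M\otimes N}=\rho_N*U_M$ shows that composition preserves the order and that $N\preceq M\otimes N$. Moreover,
$$\hat\rho_M=1-\lambda\hat m_M,\qquad \int m_M=4H(M).\tag{3}$$

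### 2.2 Fully adaptive composition

Fix an ordered pair of neighboring datasets and an arbitrary finite horizon $T$. In round $t$, the analyst uses the outputs $Y_1,\dots,Y_{t-1}$ to choose a mechanism. The analyst also declares a pair $M_t$ that dominates the pair of conditional laws of $Y_t$. We refer to $M_t$ as the query. In applications the declaration covers all neighboring datasets, so a rule based on it sees the data only through past outputs.

Outputs lie in standard Borel spaces and all choices are measurable. The analyst's randomness can be included in the outputs. After the interaction halts, all queries are trivial, meaning $P=Q$. We denote by $I$ the pair of laws of $(Y_1,\dots,Y_T)$. None of our bounds depends on $T$.

### 2.3 Infinitely divisible pairs

**Definition 1.** Let $\mathcal C$ be the set of convex nonincreasing functions $h:(1,\infty)\to[0,\infty)$ with $\int_1^2h<\infty$. A *triple* is an element $A=(v,h^+,h^-)$ of $[0,\infty)\times\mathcal C\times\mathcal C$. Triples are added, scaled and ordered pointwise. To a triple we associate the finite measure
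$$m_A(dx)=\frac v2D_0(dx)+e^{-|x|/2}\Big(h^+(e^{x})1_{x>0}+h^-(e^{-x})1_{x<0}\Big)dx.$$

Since convex functions on $(1,\infty)$ are continuous, $A\le B$ if and only if $m_A\le m_B$. Every pair $M$ defines a triple $[M]=(0,h_M^+,h_M^-)$ by
$$h^+_M(\gamma)=\int(p-\gamma q)_+,\qquad h^-_M(\gamma)=\int(q-\gamma p)_+.$$
These are the usual values of $\delta$ at $\varepsilon=\log\gamma$ in the two directions, and $m_{[M]}=m_M$.

**Lemma 1.** *For every triple $A$ there is a pair $E(A)$ with*
$$\hat\rho_{E(A)}=\exp(-\lambda\hat m_A).\tag{4}$$
*In particular, $E(A)\otimes E(B)=E(A+B)$.*

Three examples follow from (3) and (4).

- $E(\mu^2,0,0)$ is the Gaussian pair $G_\mu=(\mathcal N(\mu,1),\mathcal N(0,1))$.
- For a constant $a$, $E(0,a,a)$ discloses the dataset with probability $1-e^{-a}$.
- $E(c[M])$ runs $M$ a Poisson number of times, with mean $c$, and releases all outputs.

**Lemma 2.** *Let $K$ be a pair. If $\rho_K*m_A\le\rho_K*m_B$, and in particular if $A\le B$, then $E(A)\otimes K\preceq E(B)\otimes K$.*

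## 3 Filter Theory

### 3.1 Adding up charges

Fix a pair $K$. We call a triple $A$ a *$K$-charge* for a query $M$ if
$$M\otimes K\preceq E(A)\otimes K.$$

**Theorem 1.** *Let $B$ be a triple. Suppose each query $M_t$ has a $K$-charge $A_t$ determined by $Y_1,\dots,Y_{t-1}$, and $\sum_tA_t\le B$ on every path. Then*
$$I\preceq I\otimes K\preceq E(B)\otimes K.$$

With $K$ trivial and $M_t=E(A_t)$, the rule $\sum_tA_t\le B$ is a free filter with budget $E(B)$. These queries are not totally ordered. For example, a Poisson number of randomized responses with a small mean has a smaller profile than $G_1$ at $x=0$ and a larger one for large $x$. This does not conflict with the negative results for the natural filter, because $A\le B$ is a stronger condition than $E(A)\preceq E(B)$.

The pure, Rényi and Gaussian filters all track statistics that add under composition. The next result shows that no family of such statistics can certify $E(B)$ on a larger set of queries than our rule does.

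**Theorem 2.** *Let $(\Phi_i)$ be any family of maps from triples to $(-\infty,\infty]$ with $\Phi_i(A+A')=\Phi_i(A)+\Phi_i(A')$. Suppose the family is sound: for all triples $A,B$, if $\Phi_i(A)\le\Phi_i(B)$ for every $i$, then $E(A)\preceq E(B)$. Then $\Phi_i(A)\le\Phi_i(B)$ for every $i$ implies $A\le B$.*

### 3.2 Charging an arbitrary query

For $s>0$, define the catalyst
$$K_s=\big(\mathrm{Beta}(s+1,s),\ \mathrm{Beta}(s,s+1)\big).$$
Its privacy cost vanishes as $s$ grows.

**Lemma 3.** *We have $H(K_s)\le 1/(2s+1)$. For every pair $N$, $x\in\mathbb R$ and $\varepsilon'\ge0$,*
$$\delta_{N\otimes K_s}(x+\varepsilon')\le\delta_N(x)+\cosh(\varepsilon'/2)^{-2s}.$$

Let $J\subset\mathbb R$ be a Borel set, to be thought of as the losses that are treated as Gaussian fluctuations. For a pair $M$ with $b(M)>0$, set
$$A_{s,J}(M)=b(M)^{-(s+1)}\left(4\int_{\ell\in J}e^{(s+\frac12)|\ell|}(\sqrt p-\sqrt q)^2,\ \int_{\ell\notin J}(p-\gamma q)_+,\ \int_{\ell\notin J}(q-\gamma p)_+\right).\tag{5}$$
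The last two entries are functions of $\gamma$. We only use sets $J$ for which the first entry is finite.

**Theorem 3.** *The triple $A_{s,J}(M)$ is a $K_s$-charge for $M$. In particular, taking $J=\emptyset$,*
$$M\otimes K_s\preceq E\big(b(M)^{-(s+1)}[M]\big)\otimes K_s.\tag{6}$$

**Remark 1.** The catalyst cannot be removed from (6). Let $M$ be randomized response with parameter $\varepsilon\to0$. Then $\delta_M(0)\sim\varepsilon/2$, while $\delta_{E(c[M])}(0)\sim(\varepsilon/2)\,\mathbb E|S|$, where $S$ is a sum of Poisson$(c)$ many random signs. At $c=1$ we have $\mathbb E|S|<(\mathbb ES^2)^{1/2}=1$. Without a catalyst, domination therefore requires $c$ to stay bounded away from $1$.

## 4 The Filter and Its Accuracy

**Algorithm 1 (Profile filter).**

**Inputs:** a triple $B$ and a number $s>0$.

1. Set $\Sigma=(0,0,0)$.
2. In round $t$, receive a query $M_t$ and choose a set $J_t$. Compute $A_t=A_{s,J_t}(M_t)$.
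3. If $A_t$ is finite and $\Sigma+A_t\le B$, release $Y_t$, add $A_t$ to $\Sigma$ and return to step 2. Otherwise halt.

Theorems 1 and 3 immediately give its guarantee.

**Theorem 4 (Validity).** *Every interaction with Algorithm 1 satisfies $I\preceq E(B)\otimes K_s$.*

The guarantee can be computed once, in advance, from (2) and (4). Suppose the two functions in $B$ are piecewise linear with finitely many knots. By convexity, it then suffices to test step 3 at the knots and at $\gamma=1$, so the filter keeps finitely many running sums.

The next result compares the guarantee with exact non-adaptive accounting. It applies to any mechanisms that are Poisson subsampled at rates at most $\tau$, since their pairs satisfy $p\ge(1-\tau)q$ and hence $H\le\tau$.

**Theorem 5 (Uniform accuracy).** *There is an absolute constant $C$ with the following property. Let $0<\tau\le\frac12$ and $s=\tau^{-1/2}$. Let $M_1,\dots,M_n$ be any pairs with $H(M_t)\le\tau$, let $J_t\subset[-\tau,\tau]$, and put $B=\sum_tA_{s,J_t}(M_t)$. Then, for all $x$,*
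$$0\le\delta_{E(B)\otimes K_s}(x)-\delta_{M_1\otimes\cdots\otimes M_n}(x)\le Ce^{x/2}\tau^{1/4}.$$

One may therefore take any plan of small queries, use its total charge as the budget, and let the analyst spend that budget adaptively. No analysis can improve the guarantee by more than the stated error, because the plan itself is admitted.

In the limit, ordinary queries can use the whole region $\{A\le B\}$ that Theorem 2 shows to be maximal.

**Theorem 6 (Asymptotic freeness).** *Fix a triple $B$. For $j\ge1$, let $\mathcal S_j$ be a set of finite sequences of pairs. Suppose that $\sup_{\mathcal S_j}\max_tH(M_t)\to0$ and that, for every bounded continuous $\varphi\ge0$,*
$$\limsup_{j\to\infty}\ \sup_{\mathcal S_j}\ \sum_t\int\varphi\,dm_{M_t}\le\int\varphi\,dm_B.\tag{7}$$
*If the query sequence of the interaction $I_j$ always lies in $\mathcal S_j$, then $\limsup_j\delta_{I_j}(x)\le\delta_{E(B)}(x)$ for all $x$.*

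Applications often require very small values of $\delta$. For a plan consisting of $n$ equal steps, the additive error can be made smaller than any power of $\tau$ and $1/n$.

**Corollary 1.** *Let $M$ be a pair and $0<\tau<1$. Suppose that $H(M_t)\le\tau$ and $\sum_t[M_t]\le n[M]$ on every path. Let $s>0$, $c=(1-\tau)^{-(s+1)}$ and $Z\sim\mathrm{Poisson}(cn)$. For all $\varepsilon,\varepsilon'\ge0$ and every integer $n'\ge1$,*
$$\delta_I(\varepsilon+\varepsilon')\le\delta_{M^{\otimes n'}}(\varepsilon)+\mathbb P(Z>n')+\cosh(\varepsilon'/2)^{-2s}.$$

For example, let $\tau\to0$ and $n\to\infty$, and take $s=\tau^{-1/2}$, $\varepsilon'=\tau^{1/8}$ and $n'=\lceil cn+n^{3/4}\rceil=(1+o(1))n$. The last two terms are then $e^{-\Omega(\sqrt n)}+e^{-\Omega(\tau^{-1/4})}$.

## 5 Application: Private Stochastic Gradient Descent

Order the neighboring datasets so that the first contains the additional record. A step of DP-SGD with Poisson sampling rate $\theta$ and noise multiplier $\sigma$ is dominated by the pair
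$$M(\theta,\sigma)=\big((1-\theta)\mathcal N(0,1)+\theta\,\mathcal N(1/\sigma,1),\ \mathcal N(0,1)\big);$$
see Zhu et al. (2022). We allow both $\theta_t$ and $\sigma_t$ to depend on the past.

### 5.1 A filter in closed form

Fix an exponent $\alpha>1$ and a cutoff $r\ge0$, with $\alpha<2$ if $r=0$. Assign two costs to step $t$:
$$v_t=\begin{cases}\theta_t^2\,(e^{1/\sigma_t^2}-1),&r>0,\\ \theta_t^2,&r=0,\end{cases}\qquad w_t=\frac{\theta_t^\alpha\sigma_t}{\sqrt{2\pi}}\exp\Big(\frac{\alpha(\alpha-1)}{2\sigma_t^2}\Big).$$
The first pays for losses up to $r$, and the second for larger losses. Define $g\in\mathcal C$ by
$$g(\gamma)=\int_{e^r-1}^\infty(1+z-\gamma)_+\,z^{-1-\alpha}\,dz.$$
When $r=0$, this equals $(\gamma-1)^{1-\alpha}/(\alpha(\alpha-1))$.

**Proposition 1.** *Suppose that $\theta_t\le\bar\theta<1$, $\sum_tv_t\le V$ and $\sum_tw_t\le W$ on every path. For $s>0$, put $\chi=e^{(s+1/2)r}(1-\bar\theta)^{-2(s+1)}$. Then*
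$$I\preceq E(\chi V,\ \chi Wg,\ 0)\otimes K_s.\tag{8}$$

Up to normalization, $v_t$ with $r>0$ is the statistic in the approximate filter of Tran et al. (2026). The second sum, the factor $\chi$ and the catalyst turn that approximation into a guarantee at every sampling rate.

### 5.2 Exactness in two regimes

Below, convergence of pairs means pointwise convergence of their profiles.

**Proposition 2.**

*(i) Fix $V$, restrict $\sigma_t$ to a compact subset of $(0,\infty)$, and let $\bar\theta\to0$. Take $\alpha=3$, $r=\bar\theta^{1/2}$, $s=\bar\theta^{-1/4}$ and $W=V\sup(w_t/v_t)$, where the supremum is over the allowed parameters. Then the right side of (8) converges to $G_{\sqrt V}$. So does the exact composition of any admitted non-adaptive sequences with $\sum_tv_t\to V$.*

*(ii) Fix $W>0$ and $\alpha\in(1,2)$. Restrict the parameters by*
$$\sigma_t\le\omega,\qquad\big|\sigma_t^2\log(1/\theta_t)-(\alpha-\tfrac12)\big|\le\omega\sigma_t,$$
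*and let $\omega\to0$. Let $\bar\theta$ be the supremum of the allowed rates. Take $r=0$, $s=\bar\theta^{-1/2}$ and $V=W\sup(v_t/w_t)$. Then the right side of (8) converges to the non-Gaussian pair $E(0,Wg,0)$. So does the exact composition of any admitted non-adaptive sequences with $\sum_tw_t\to W$.*

In each regime one constraint implies the other, so a single running sum suffices. In regime (ii),
$$\frac{\theta_t^2(e^{1/\sigma_t^2}-1)}{w_t}=\exp\Big(\frac{(2-\alpha)^2+o(1)}{2\sigma_t^2}\Big)\longrightarrow\infty.$$
The variance used by Gaussian accounting therefore diverges on sequences whose true privacy curve has a nontrivial limit.

## 6 Conclusions

Privacy profiles can be added under full adaptivity. For infinitely divisible queries this costs nothing and is optimal among additive rules. For arbitrary queries it costs one Beta mechanism and a weight on each query, and both costs vanish as the queries become small. This yields valid, asymptotically free filters for subsampled mechanisms, both within and outside the Gaussian regime.

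Several questions remain. We do not know the best exponent in Theorem 5. Our filter stops as soon as one coordinate of the budget is used up, and by Theorem 2 a free rule that recovers the remaining slack cannot be additive. Finally, we have not evaluated the filter numerically or studied how to choose $B$, $s$ and $J_t$ for a given training task.

## Appendix A Proofs

For $y\ne0$, let $k_y(x)=2\sinh(|y-x|/2)$ when $x$ lies between $0$ and $y$, and $k_y(x)=0$ otherwise. Integrating by parts twice gives, for complex $\zeta$,
$$(\zeta^2-\tfrac14)\int e^{\zeta x}k_y(x)\,dx=e^{\zeta y}-\cosh(y/2)-2\zeta\sinh(y/2).\tag{9}$$
In particular, $\int k_y=4(\cosh(y/2)-1)$.

If $p,q>0$ and $y=\log(p/q)$, then $e^{-x/2}(p-e^xq)_+=\sqrt{pq}\,k_y(x)$ for $x>0$, and the symmetric identity holds for $x<0$. We will use this in the following form.

**Fact A.** *An outcome with densities $p,q>0$ and loss $y$ contributes $\sqrt{pq}\,k_y$ to $m_M$. This contribution is supported between $0$ and $y$ and has mass $2(\sqrt p-\sqrt q)^2$.*

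**Proof of Lemma 1.** Every $h\in\mathcal C$ can be written as
$$h(\gamma)=h(\infty)+\int_{(1,\infty)}(z-\gamma)_+\,h''(dz).$$
For $x>0$ and $z>1$, we have $e^{-x/2}(z-e^x)_+=\sqrt z\,k_{\log z}(x)$. Hence, with $a_\pm=h^\pm(\infty)$, there is a measure $\nu$ on $\mathbb R\setminus\{0\}$ such that
$$m_A=\frac v2D_0+a_+e^{-x/2}1_{x>0}+a_-e^{x/2}1_{x<0}+\int k_y\,\nu(dy).$$
Since $m_A$ is finite, $\int(\cosh(y/2)-1)\,\nu(dy)<\infty$. For $|\mathrm{Re}\,\zeta|\le\frac12$, define
$$\psi(\zeta)=\frac v2(\zeta^2-\tfrac14)-a_+(\tfrac12+\zeta)-a_-(\tfrac12-\zeta)+\int\big(e^{\zeta y}-\cosh(y/2)-2\zeta\sinh(y/2)\big)\nu(dy).$$
By (9), $\psi(i\xi)=-\lambda(\xi)\hat m_A(\xi)$.

The function $\psi(i\xi)-\psi(0)$ has the Lévy–Khintchine form, with Lévy measure $\nu$. It is therefore the logarithm of the characteristic function of a probability law (Sato, 1999, Theorem 8.1). Because $\int_{|y|>1}e^{|y|/2}\nu(dy)<\infty$, this law has moment generating function $e^{\psi(\zeta)-\psi(0)}$ on $[-\frac12,\frac12]$ (Sato, 1999, Theorem 25.17).

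Let $\rho$ be the law multiplied by $e^{\psi(0)}$. Then $\hat\rho=e^{-\lambda\hat m_A}$ and $\int e^{\pm y/2}\rho(dy)=e^{-a_\pm}\le1$. Thus $\rho$ satisfies (1) and defines a pair. ∎

**Proof of Lemma 2.** Let $\bar\rho=\int_0^1\rho_{E((1-t)A+tB)}\,dt$, a finite positive measure. The integrand is weakly continuous in $t$ by (4). We have
$$\frac{e^{-\lambda\hat m_A}-e^{-\lambda\hat m_B}}{\lambda}=(\hat m_B-\hat m_A)\int_0^1e^{-\lambda((1-t)\hat m_A+t\hat m_B)}\,dt.$$
By uniqueness of Fourier transforms, $U_{E(A)}-U_{E(B)}=\bar\rho*(m_B-m_A)$ as measures. Convolving with $\rho_K$ gives
$$U_{E(A)\otimes K}-U_{E(B)\otimes K}=\bar\rho*(\rho_K*m_B-\rho_K*m_A)\ge0.$$
The left side is a continuous function, so the inequality holds everywhere. ∎

**Proof of Theorem 1.** We first construct a residual budget. Along a path, let $f_t^\pm$ be the two function entries of $B-\sum_{i\le t}A_i$. They are continuous and nonnegative, but need not be convex.

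Let $R_t^\pm$ be the supremum of the nonincreasing affine functions that lie below $f_t^\pm$ on $(1,\infty)$. The zero function is one of them, so $0\le R_t^\pm\le f_t^\pm$ and $R_t^\pm\in\mathcal C$. Every member of $\mathcal C$ is the supremum of its supporting lines. Hence $R_t^\pm$ is the largest member of $\mathcal C$ below $f_t^\pm$.

Together with the unspent variance, these functions form the largest triple $R_t$ with $R_t\le B-\sum_{i\le t}A_i$. In particular $R_0=B$. Now $R_t+A_t$ is a triple below $B-\sum_{i<t}A_i$, so maximality gives
$$R_t+A_t\le R_{t-1}.$$
By the definition of a charge and Lemma 2,
$$M_t\otimes E(R_t)\otimes K\preceq E(A_t+R_t)\otimes K\preceq E(R_{t-1})\otimes K.\tag{10}$$

Put $F_t=U_{E(R_t)\otimes K}$. This function is determined by $Y_1,\dots,Y_{t-1}$. It depends measurably on them, because affine functions with rational coefficients suffice to define $R_t^\pm$, and $F_t$ is then given by (2) and (4).

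Let $p_t,q_t$ be the actual conditional densities of $Y_t$, and let $\rho_t$ be the measure associated with this conditional pair. The pair is dominated by $M_t$, so (10) gives $\rho_t*F_t\ge F_{t-1}$. Let $\mu_t$ be the measure on histories of length $t$ with density $\prod_{i\le t}\sqrt{p_iq_i}$, and let $S_t=\sum_{i\le t}\log(p_i/q_i)$. Integrating out $Y_t$, on which $F_t$ does not depend, we obtain
$$\int F_t(x-S_t)\,d\mu_t=\int(\rho_t*F_t)(x-S_{t-1})\,d\mu_{t-1}\ge\int F_{t-1}(x-S_{t-1})\,d\mu_{t-1}.$$
Finally, $\rho_I$ is the image of $\mu_T$ under $S_T$, and $U_K\ge F_T$. Therefore
$$U_{I\otimes K}(x)=\int U_K(x-S_T)\,d\mu_T\ge F_0(x)=U_{E(B)\otimes K}(x).\qquad∎$$

**Proof of Theorem 2.** Suppose $\Phi_i(A)\le\Phi_i(B)$ for all $i$. Additivity gives $\Phi_i(A)=n\Phi_i(A/n)$, and likewise for $B$. Soundness then yields $E(A/n)\preceq E(B/n)$ for every integer $n\ge1$, that is,
$$n\,m_{E(A/n)}\le n\,m_{E(B/n)}.$$
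By (3) and (4), the left side has Fourier transform $n(1-e^{-\lambda\hat m_A/n})/\lambda$, which tends to $\hat m_A$. By Lévy's continuity theorem, the left side converges weakly to $m_A$. In the same way the right side converges to $m_B$. Weak limits preserve the order of measures, so $m_A\le m_B$. ∎

**Proof of Lemma 3.** At an outcome $z\in(0,1)$, the loss of $K_s$ is $y=\log(z/(1-z))$, and $\sqrt{pq}$ is proportional to $(z(1-z))^{s-1/2}$. We have $dz=z(1-z)\,dy$ and $4z(1-z)=\cosh(y/2)^{-2}$. Thus $\rho_{K_s}$ has density
$$\kappa(y)=C_s\cosh(y/2)^{-(2s+1)}\tag{11}$$
for a constant $C_s$. Its mass is $b(K_s)=s\,\Gamma(s+\frac12)^2/\Gamma(s+1)^2$. Log-convexity of the Gamma function gives $\Gamma(s+1)^2\le(s+\frac12)\Gamma(s+\frac12)^2$. Hence $b(K_s)\ge2s/(2s+1)$, which is the first claim.

The function $e^{y/2}\kappa(y)$ is a probability density, and (2) gives
$$\delta_{N\otimes K_s}(x+\varepsilon')=\int\delta_N(x+\varepsilon'-y)\,e^{y/2}\kappa(y)\,dy\le\delta_N(x)+\int_{\varepsilon'}^\infty e^{y/2}\kappa(y)\,dy.$$
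By the symmetry of $\kappa$, the normalization reads $2C_s\int_0^\infty\cosh(y/2)^{-2s}dy=1$. Using $e^{y/2}\le2\cosh(y/2)$, and $\cosh(a+a')\ge\cosh a\cosh a'$ for $a,a'\ge0$, we bound the last integral by
$$2C_s\int_{\varepsilon'}^\infty\cosh(y/2)^{-2s}\,dy\le\cosh(\varepsilon'/2)^{-2s}.\qquad∎$$

**Proof of Theorem 3.** Write $\rho=\rho_M$, $b=b(M)$, $\beta=b^{2s+2}$ and $c=\beta^{-1/2}$. If $b=1$, then $M$ is trivial and there is nothing to prove. Assume $0<b<1$.

*Step 1: $\rho*\kappa\ge\beta\kappa$.* Fix $x$ and let $a=e^{x/2}/(2\cosh(x/2))\in(0,1)$. By (11),
$$\frac{\kappa(x-y)}{\kappa(x)}=\phi(y)^{-(2s+1)},\qquad \phi(y)=ae^{-y/2}+(1-a)e^{y/2}.$$
By (1), $\int\phi\,d\rho\le1$. Jensen's inequality for the probability measure $\rho/b$ gives
$$\frac{(\rho*\kappa)(x)}{\kappa(x)}\ge b\Big(\frac1b\int\phi\,d\rho\Big)^{-(2s+1)}\ge b^{2s+2}.$$

*Step 2: proof of (6).* For an integer $n\ge0$, telescoping gives
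$$m_{M^{\otimes n}}=u-\rho^{*n}*u=\sum_{0\le i<n}\rho^{*i}*m_M.$$
Let $Z\sim\mathrm{Poisson}(c)$, so that $m_{E(c[M])}=\mathbb E\,m_{M^{\otimes Z}}$. Step 1 implies $\rho^{*i}*\kappa\ge\beta^i\kappa$. Since $m_M\ge0$,
$$\kappa*m_{E(c[M])}\ge\mathbb E\Big[\sum_{0\le i<Z}\beta^i\Big]\,\kappa*m_M=\frac{1-e^{-c(1-\beta)}}{1-\beta}\,\kappa*m_M.$$
We have $c(1-\beta)=\beta^{-1/2}-\beta^{1/2}\ge\log(1/\beta)$, so the fraction is at least one. As $U_{N\otimes K_s}=\kappa*u-\kappa*m_N$ for every pair $N$, this proves (6).

*Step 3: general $J$.* By (11), $\kappa(x-z)\le e^{(s+1/2)|z|}\kappa(x)$. Let $m^J$ be the part of $m_M$ contributed by outcomes with $\ell\in J$. Fact A gives
$$\kappa*m^J\le\Big(2\int_{\ell\in J}e^{(s+\frac12)|\ell|}(\sqrt p-\sqrt q)^2\Big)\kappa.$$
The remaining part of $m_M$ is represented exactly by the last two entries in the parentheses in (5). Hence $\kappa*m_{c[M]}\le\kappa*m_{A_{s,J}(M)}$. Lemma 2 and (6) complete the proof. ∎

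**Proof of Corollary 1.** With $J_t=\emptyset$, the charges (5) sum to at most $cn[M]$. Theorems 1 and 3 give $I\preceq E(cn[M])\otimes K_s$. Moreover,
$$\delta_{E(cn[M])}(\varepsilon)=\mathbb E\,\delta_{M^{\otimes Z}}(\varepsilon)\le\delta_{M^{\otimes n'}}(\varepsilon)+\mathbb P(Z>n').$$
Now apply Lemma 3. ∎

**Proof of Proposition 1.** We drop the index $t$ and take $J=(-\infty,r]$. Under $Q$, the likelihood ratio is $L=1-\theta+\theta X$, where $\log X\sim\mathcal N(-1/(2\sigma^2),1/\sigma^2)$. Completing the square shows that the density of $L-1$ at $z>0$ is
$$w\,(z+\theta)^{-1-\alpha}\exp\Big(-\frac12\Big[\sigma\log\frac{z+\theta}{\theta}-\frac{\alpha-1/2}{\sigma}\Big]^2\Big)\le w\,z^{-1-\alpha}.\tag{12}$$
Thus $\int_{\ell>r}(p-\gamma q)_+\le w\,g(\gamma)$, while $\int_{\ell>r}(q-\gamma p)_+=0$.

Since $L\ge1-\theta$, we have
$$b(M)\ge\sqrt{1-\theta},\qquad 4(\sqrt L-1)^2\le\frac{(L-1)^2}{1-\theta}.$$
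On $\{\ell\le r\}$ we also have $e^{|\ell|}\le e^r/(1-\theta)$. Finally, $\mathbb E_Q[(L-1)^2;\ell\le r]\le v$. For $r>0$ this is because $v=\mathbb E_Q(L-1)^2$, and for $r=0$ because $|L-1|\le\theta$ on that event.

Substituting these bounds in (5) gives $A_{s,J}(M)\le\chi\,(v,wg,0)$. Sum over $t$ and apply Theorems 1 and 3. ∎

## Appendix B Convergence to Exact Accounting

We begin with the estimates used in all three remaining proofs.

**Lemma 4.**

*(i) If $\hat\rho_{N_j}\to\hat\rho_N$ pointwise, then $\delta_{N_j}\to\delta_N$ pointwise.*

*(ii) We have $|1-\hat\rho_{K_s}|\le2\lambda/s$.*

*(iii) If $H(M_t)\le\tau$ for all $t$, then*
$$\Big|\prod_t\hat\rho_{M_t}-\exp\Big(-\lambda\sum_t\hat m_{M_t}\Big)\Big|\le8\lambda^2\tau.$$

**Proof.** Part (i) is dominated convergence in (2). Part (ii) follows from (3) and Lemma 3.

For (iii), write $H_t=H(M_t)$, $\Lambda=\sum_tH_t$ and $z_t=\lambda\hat m_{M_t}=1-\hat\rho_{M_t}$. Since $|\hat\rho_{M_t}|\le1-H_t$, we have $\mathrm{Re}\,z_t\ge H_t$. So both $1-z_t$ and $e^{-z_t}$ have modulus at most $e^{-H_t}$. Their difference has modulus at most $|z_t|^2/2\le8\lambda^2H_t^2$, by (3). Replacing one factor at a time bounds the difference of the products by
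$$\sum_t8\lambda^2H_t^2e^{-\Lambda+H_t}\le8\lambda^2\tau\,\Lambda e^{1-\Lambda}\le8\lambda^2\tau.\qquad∎$$

**Proof of Theorem 5.** The lower bound follows from Theorem 4. For the upper bound, keep the notation of the preceding proof and let $C$ denote absolute constants.

Both $(1-H_t)^{-(s+1)}$ and $e^{(s+1/2)\tau}$ lie in $[1,1+C\sqrt\tau]$. By Fact A, the measure of the triple $A_{s,J_t}(M_t)$ is obtained from $m_{M_t}$ in two operations. Part of the mass is moved by at most $\tau$, and masses are multiplied by factors in $[1,1+C\sqrt\tau]$. Consequently $m_B$ has mass at least $4\Lambda$, and
$$\Big|\lambda\hat m_B-\sum_tz_t\Big|\le C\lambda\Lambda(\sqrt\tau+|\xi|\tau).$$
Since $|\hat\rho_{E(B)}(\xi)|\le\hat\rho_{E(B)}(0)\le e^{-\Lambda}$, both $\lambda\hat m_B$ and $\sum_tz_t$ have real part at least $\Lambda$. Therefore
$$\big|e^{-\lambda\hat m_B}-e^{-\sum_tz_t}\big|\le C\lambda\Lambda e^{-\Lambda}(\sqrt\tau+|\xi|\tau)\le C\lambda(\sqrt\tau+|\xi|\tau).$$
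Combining this with Lemma 4(ii) and (iii) gives
$$\big|\hat\rho_{E(B)\otimes K_s}-\hat\rho_{M_1\otimes\cdots\otimes M_n}\big|\le C\big(\lambda\sqrt\tau+\lambda|\xi|\tau+\lambda^2\tau\big).$$
When $\lambda\sqrt\tau\le1$, the right side is at most $C\lambda\sqrt\tau$. The left side never exceeds $2$. By (2), the profiles differ by at most
$$Ce^{x/2}\int\min\big(\sqrt\tau,\,1/\lambda(\xi)\big)\,d\xi\le Ce^{x/2}\tau^{1/4}.\qquad∎$$

**Proof of Theorem 6.** Write $B=(v_B,h_B^+,h_B^-)$. Fix $s,r,\eta>0$ and use the charges (5) with $J=[-r,r]$. All $o(1)$ terms below are uniform over $\mathcal S_j$ as $j\to\infty$. The weights $b(M_t)^{-(s+1)}$ are $1+o(1)$. Taking $\varphi=1$ in (7) shows that $\sum_tH(M_t)$ is bounded for large $j$.

By Fact A and (7), applied to continuous functions decreasing to the indicator of $[-r,r]$, the variance entries sum to at most
$$(2+o(1))\,e^{(s+1/2)r}\sum_tm_{M_t}([-r,r])\le v'+o(1),\qquad v'=2e^{(s+1/2)r}m_B([-r,r]).$$

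Next, let $h=\sum_th^+_{M_t}$ and $\tilde h(\gamma)=\sum_t\int_{\ell_t>r}(p_t-\gamma q_t)_+\le h(\gamma)$, where $p_t,q_t,\ell_t$ now refer to $M_t$. On $\{\ell_t>r\}$ we have
$$q_t\le p_t\le(1-e^{-r/2})^{-2}(\sqrt{p_t}-\sqrt{q_t})^2.$$
Hence, for large $j$, the supremum and the Lipschitz constant of $\tilde h$ are at most a constant $C_r$.

Apply (7) to functions supported just to the left of $\log\gamma$. Since $h$ is nonincreasing and $h_B^+$ is continuous, this gives $h(\gamma)\le h_B^+(\gamma)+o(1)$ for each fixed $\gamma>1$.

Choose $1=\gamma_0<\dots<\gamma_k$ with spacing at most $\eta/(2C_r)$ and with $h_B^+(\gamma_k)\le h_B^+(\infty)+\eta/2$. For $\gamma\in(\gamma_{i-1},\gamma_i]$,
$$\tilde h(\gamma)\le h(\gamma_i)+\eta/2\le h_B^+(\gamma)+\eta/2+o(1).$$
The same final bound holds for $\gamma>\gamma_k$, since then $\tilde h(\gamma)\le h(\gamma_k)$. As $\tilde h$ is bounded, the weights add only $o(1)$. The third entries are treated symmetrically.

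For large $j$, the charges therefore sum to at most $B'=(v'+\eta,\ h_B^++\eta,\ h_B^-+\eta)$ on every path. Theorems 1 and 3 give
$$\limsup_j\delta_{I_j}(x)\le\delta_{E(B')\otimes K_s}(x).$$
Let $\eta\to0$ and $r\to0$, so that $v'\to v_B$ and $m_{B'}\to m_B$ in total variation. Then let $s\to\infty$. Lemma 4(i) and (ii) finish the proof. ∎

**Proof of Proposition 2.** In both regimes $\bar\theta\to0$, $s\to\infty$, $\chi\to1$ and $H(M_t)\le\bar\theta$. By (4) and Lemma 4, it suffices to show that $m_{(V,Wg,0)}$ and $\sum_tm_{M_t}$ both converge weakly to the measure of the limiting triple.

(i) Here $w_t/v_t=O(\bar\theta)$, so $W=O(\bar\theta)$. By the mass formula in Fact A, the measure $m_{(0,Wg,0)}$ has mass
$$2W\int_{e^r-1}^\infty(\sqrt{1+z}-1)^2z^{-4}\,dz\le\frac W{2r}\longrightarrow0.$$
Hence $m_{(V,Wg,0)}\to(V/2)D_0$.

In the notation of the proof of Proposition 1,
$$8H(M_t)=\theta_t^2\,\mathbb E_Q\Big[\frac{4(X-1)^2}{(1+\sqrt L)^2}\Big]=(1+o(1))\,v_t.$$
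This holds uniformly in $t$, because $(X-1)^2$ is uniformly integrable over the allowed noise levels. Thus the mass of $\sum_tm_{M_t}$ tends to $V/2$. By (12), losses above $r$ contribute mass at most $W/(2r)$. The rest is supported in $[\log(1-\bar\theta),r]$, which shrinks to $\{0\}$. So $\sum_tm_{M_t}\to(V/2)D_0$.

(ii) Here
$$v_t/w_t=\sqrt{2\pi}\,\theta_t^{2-\alpha}\sigma_t^{-1}e^{-\alpha(\alpha-1)/(2\sigma_t^2)}\longrightarrow0$$
uniformly. Hence $V\to0$ and $m_{(V,Wg,0)}\to m_{(0,Wg,0)}$.

Negative losses contribute mass at most $V/(2(1-\bar\theta))\to0$ to $\sum_tm_{M_t}$. For each fixed $z>0$, the expression in square brackets in (12) has absolute value at most $\omega+\omega|\log(z+\theta_t)|$, which tends to zero uniformly in $t$. The sum over $t$ of the densities in (12) therefore converges to $Wz^{-1-\alpha}$, and it is bounded by this limit.

Since $1<\alpha<2$, the integral $\int_0^\infty(\sqrt{1+z}-1)^2z^{-1-\alpha}\,dz$ is finite. Fact A and dominated convergence now give $\sum_tm_{M_t}\to m_{(0,Wg,0)}$ in total variation. The limit is not Gaussian because, by (2) and (4), the pair $E(A)$ determines the triple $A$. ∎
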